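# Lossless Link Reversal in Partially Specified Probabilistic Networks: The Finite, Strictly Positive Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reversing a link in a partially specified probabilistic network can lose information. Wellman showed this for qualitative signs, and Fertig and Breese for probability bounds. We ask when *any* language of node-by-node constraints can avoid the loss, and give a complete classification for finite variables, strictly positive probabilities, and closed constraint sets. No convexity, smoothness, or parametric form is assumed. Once the odds ratios are fixed, a lossless model has just one form. The two variables report the row and column totals of independent samples from populations whose margins are entirely unknown, together with residual detail whose imprecision does not cross the link. In the same setting, we bound the loss from below when the successor's probabilities are bounded away from zero, and give a graphical criterion for constraints with nonempty interior. For generic square tables with imprecise margins in every context, repeated reversal erases everything except the odds ratios.

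## 1 Constraint Networks

A qualitative probabilistic network (QPN) replaces each conditional probability table of an influence diagram with constraints on that table [15]. Interval influence diagrams [11] and credal networks [7] do the same with other vocabularies. All of these representations are modular: the table at one node may be chosen without regard to the tables at the others.

Wellman [15, Section 6] found that the graphical operations used to answer queries can weaken a QPN, so that it admits distributions the original excluded. He traced this to the failure of the set of signs to be closed under the operations, and noted Fertig and Breese's parallel finding for lower probabilities [11]. This diagnosis invites a search for a better vocabulary. To find out what such a search could achieve, we allow every vocabulary at once.

**Definition 1 (constraint network)** *A constraint network is a directed acyclic graph with an arbitrary nonempty set of conditional probability tables at each node. It represents all joint distributions obtained by choosing one table from each set.*

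Throughout, every variable has finitely many values, at least two, and all probabilities are strictly positive. "Closed" means closed relative to the strictly positive tables.

Modularity has been studied under several names. Statisticians call a variable a *cut* when its distribution and the conditional distribution given it vary independently [2, 8]. Decision theorists call the corresponding set of priors *rectangular* [10]. Our problem is to find all models that have this property in both directions along a link.

## 2 Graphical Operations

Graphical inference uses node reduction and link reversal [14, 15]. With an unrestricted vocabulary, reduction loses nothing. A node without successors is deleted. A node with one successor is summed out, and the successor receives the set of all tables that can result.

Now consider an eligible reversal of $c\to d$, after which each node inherits the other's predecessors. Let $X$ and $Y$ be the value sets of $c$ and $d$. A *context* $z\in Z$ assigns values to all other direct predecessors of the two nodes. A *joint table* $p$ specifies a distribution $p_z(x,y)$ in each context. It factors in two ways:
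$$p=p^{c}\,p^{d|c}=p^{d}\,p^{c|d}.$$
We call $p^c$ and $p^d$ its *margins*. Each factor covers all contexts at once, so a constraint may compare different contexts, as qualitative influences do.

**Definition 2 (reversible family)** *A nonempty family $M$ of joint tables is* forward modular *if $p^c\tilde p^{\,d|c}\in M$ for all $p,\tilde p\in M$. It is* backward modular *if $p^d\tilde p^{\,c|d}\in M$ for all $p,\tilde p\in M$. It is* reversible *if it is both.*

The constraints before reversal define a forward modular family $M$. A sound update must replace it with a backward modular family containing $M$. The smallest such family is
$$\operatorname{rev}(M)=\{p^d\tilde p^{\,c|d}:p,\tilde p\in M\}.$$
A positive joint distribution determines every table in the network, so constraints at other nodes cannot compensate for this enlargement. Thus *some vocabulary permits a lossless reversal if and only if $M$ is reversible.*

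The *odds ratios* of $p$ are the numbers
$$\frac{p_z(x,y)\,p_z(x',y')}{p_z(x,y')\,p_z(x',y)}.$$
Tables with the same odds ratios form a *class*. Equivalently, they differ by rescaling rows and columns within each context. A *slice* of $M$ is a nonempty intersection of $M$ with a class.

## 3 Example: Disease and Test

Let $c$ indicate a disease and $d$ a positive test. Suppose the test is positive with probability exactly $0.8$ when the disease is present and $0.2$ when it is absent. The prevalence lies in $[0.4,0.6]$.

The probability of a positive test then lies in $[0.44,0.56]$. At prevalence $0.6$, the probabilities of disease after a positive and a negative test are $6/7$ and $3/11$. Any sound reversed network must allow these posteriors together with the test probability $0.44$. That combination gives the test a sensitivity of about $0.71$, although we knew it to be $0.8$.

Suppose instead that we know only the odds ratio, $16$. This knowledge reads the same in both directions, so reversal preserves it.

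There is also a less obvious lossless model. Sample $n$ patients independently from a population with odds ratio $16$ and unknown margins. Let $c$ count the diseased patients and $d$ the positive tests. For $n\ge2$, the distribution of $c$ is now constrained, because it must be binomial. Yet reversal loses nothing, since it amounts to reversing the table for one patient. The next section shows that this is essentially the only way for imprecision to cross a reversible link.

## 4 Information Preservation

A *survey design* consists of a finite, possibly empty, list of *populations* $h$. Each has a positive matrix $\kappa^h$ with at least two rows and two columns. Each also has sample sizes $n_h(z)\ge0$, not all zero.

Let $q^h$ be any probability matrix obtained by rescaling the rows and columns of $\kappa^h$. In context $z$, draw $n_h(z)$ cells from each $q^h$, all independently. Let $\rho=(\rho^h_i)$ list the row totals of the samples and $\gamma=(\gamma^h_j)$ the column totals. Write $\pi^q_z(\rho,\gamma)$ for their joint distribution.

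**Definition 3 (survey family)** *Take a survey design. For each $z$, take a map $R_z$ from $X$ onto the possible lists of row totals, and a map $C_z$ from $Y$ onto the possible lists of column totals. Take a positive array $w_z(x,y)$ and nonempty sets $\mathcal A,\mathcal B$ of positive arrays $a_z(x),b_z(y)$, such that*
$$
\begin{aligned}
\sum_{x:R_z(x)=\rho}a_z(x)&=\sum_{x:R_z(x)=\rho}a_z(x)\,w_z(x,y)=1,\\
\sum_{y:C_z(y)=\gamma}b_z(y)&=\sum_{y:C_z(y)=\gamma}w_z(x,y)\,b_z(y)=1
\end{aligned}\tag{1}
$$
*for all $a\in\mathcal A$, all $b\in\mathcal B$, and all values of the free indices. The associated* survey family *consists of the tables*
$$p_z(x,y)=\pi^q_z\bigl(R_z(x),C_z(y)\bigr)\,a_z(x)\,w_z(x,y)\,b_z(y),\tag{2}$$
*where $q$ ranges over all rescalings, $a$ over $\mathcal A$, and $b$ over $\mathcal B$.*

In words, $c$ reveals the row totals and $d$ the column totals. The array $a$ is the distribution of any further detail in $c$, and $b$ plays the same role for $d$. The details may be dependent through $w$. By (1), however, the choice of $a$ has no effect on the margin of $d$, and the choice of $b$ has none on the margin of $c$.

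Our main result follows. All proofs appear in Appendix A.

**Theorem 4.1** *A closed family of positive joint tables is reversible if and only if:*

1. *all its slices have the same set of $c$-margins and the same set of $d$-margins, and*
2. *every slice is a survey family.*

The closure of a reversible family is reversible, so the theorem also constrains families that are not closed.

The hypothesis makes no mention of sampling. The populations and their integer sample sizes are forced by reversibility. In the proof they appear as the irreducible factors of a generating function and the multiplicities of those factors.

For binary $c$ and $d$, at most one individual is sampled in each context. Within a slice, each context is therefore of one of three kinds:

- Its table is known exactly.
- The two variables are independent in it.
- Its margins are entirely unknown, though its table may be tied to those of other contexts by equality up to relabeling.

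The closest earlier classification we know is that of Bar-Lev et al. [1]. They determine the natural exponential families whose one-dimensional coordinate projections are again natural exponential families. Their list includes the patient-count model of Section 3, as well as models with infinite support that we do not treat. Theorem 4.1 starts from an arbitrary closed set, derives the exponential structure, and allows each margin any number of parameters.

Geiger and Heckerman [13] characterize Dirichlet priors by independence of parameters in both directions, assuming a positive density. Theorem 4.1 gives information without a density. If a prior on positive tables makes each margin independent of the complementary conditional, then its support is closed and reversible, and so has the form above.

## 5 Unavoidable Loss

### 5.1 Bounded Constraints

Any population in a survey family allows some marginal probabilities to approach zero. A reversible family whose $d$-margins are bounded away from zero therefore has no populations, and imprecision in the table at $c$ cannot affect the margin of $d$. Ellis [9] proves a related impossibility for dynamic consistency under several players' information.

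Our next result shows that the loss cannot even be made small. For positive arrays that are distributions in each context, let
$$D(p,\tilde p)=\max_z\Bigl(\max\log\frac{p_z}{\tilde p_z}-\min\log\frac{p_z}{\tilde p_z}\Bigr).$$

**Theorem 5.1** *Let $M$ be forward modular, with all entries of its $d$-margins bounded away from zero. Let $p,\tilde p\in M$ have the same conditional table for $d$ given $c$, and let $\theta$ be their largest odds ratio. Then*
$$\sup_{p'\in\operatorname{rev}(M)}\ \inf_{p''\in M}D(p',p'')\ \ge\ \frac{D(p^d,\tilde p^{\,d})}{1+\sqrt\theta}.$$

Every sound reversal thus incurs an error proportional to the imprecision transmitted along the link. The constant does not depend on the vocabulary or on the numbers of values and contexts.

### 5.2 Inequality Constraints

Nonzero qualitative signs define sets of tables with nonempty interior. For all constraints of this kind, the classification reduces to a simple test.

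**Theorem 5.2** *Suppose the constraints at $c$ and $d$ are closed and have nonempty interior in the respective spaces of conditional tables. The link $c\to d$ can be reversed without loss if and only if:*

- *the direct predecessors of $d$ are exactly $c$ and the direct predecessors of $c$,*
- *the table at $c$ is unconstrained, and*
- *the constraint at $d$ involves only the odds ratios between $c$ and $d$.*

The first condition is Chickering's covered-edge condition for unconstrained networks [6]. The theorem is the vocabulary-independent counterpart of Wellman's Theorem 6.1.

When $d$ has three or more values, stochastic dominance is not determined by odds ratios. Even an isolated positive link is then irreversible, whatever vocabulary describes the result. Carter [5] showed that the reversed link need not carry a positive sign.

## 6 Sequences of Reversals

### 6.1 Repetition

Wellman observed that reversing a link twice can leave a weaker network. We can now determine, for typical tables, where this process ends.

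Suppose $|X|=|Y|$. Call a joint table *generic* if:

1. Every matrix $p_z$ is nonsingular.
2. In each context, no two values of one variable give equal conditional probability to a nonempty proper set of values of the other.
3. No $p^c_z$ is, up to relabeling, the distribution of the row totals in a survey of two or more individuals.
4. No two contexts have the same matrix up to relabeling rows and columns.

Almost every table is generic.

**Theorem 6.1** *Let $|X|=|Y|$, and let $M$ be a closed reversible family containing a generic table. There is a set $Z_0$ of contexts such that $M$ is invariant under all row and column rescalings in $Z_0$, while in every other context all members of $M$ have the same margins.*

Start with a forward modular family containing a generic table, and suppose that in every context at least one margin is imprecise. Reverse the link back and forth, always using the best sound update. The resulting families increase, their union is reversible, and they meet the same classes as the original. By Theorem 6.1, the closure of the union consists of those classes in their entirety.

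In the first example of Section 3, then, only the odds ratio $16$ survives in the limit. The same happens for any nondegenerate prevalence interval, however narrow.

### 6.2 Order Independence

Call a family of distributions on $n$ variables *order independent* if, for every ordering of the variables, it is represented exactly by a constraint network on the complete graph with that ordering.

**Theorem 6.2** *Consider $n\ge2$ variables with equally many values. There is a set $N$ of distributions, of measure zero, with the following property. A closed family of positive distributions that is not contained in $N$ is order independent if and only if either:*

- *all its members have the same margin on every set of $n-1$ variables, or*
- *it is invariant under multiplication by positive functions of any $n-1$ variables, followed by normalization.*

In the second case, only the $n$-way log-linear interaction is constrained. Thus every proper margin is known exactly, or else nothing is known about any single one of them.

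### 6.3 Open Questions

Structural zeros and infinite value sets admit further reversible families, such as the bivariate Gaussian distributions. We have not classified those cases. Nor do we have an explicit list of the order independent families contained in $N$, although Theorem 4.1 applies to each of their links.

## 7 Summary

For finite variables, positive probabilities, and closed constraints, we have determined exactly when a link can be reversed without loss. Odds ratios may be constrained, but any imprecision in the margins that crosses the link must take the form of complete ignorance about the margins of sampled populations.

The two kinds of information loss found in QPNs therefore have different causes. Loss in reduction can be cured by enlarging the vocabulary. Loss in reversal, outside the families of Theorem 4.1, can be cured only by constraints that couple the tables of different nodes.

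## A Proofs

We use the following coordinates throughout. Fix a joint table $K$. Let $E$ be the space of real functions on $Z\times X$, modulo functions of $z$, with norm
$$\|\alpha\|=\max_z\bigl(\max_x\alpha(z,x)-\min_x\alpha(z,x)\bigr).$$
Define $F$ likewise on $Z\times Y$. Write $[\alpha,\beta]$ for the table proportional to $Ke^{\alpha+\beta}$ in each context. This identifies the class of $K$ homeomorphically with $E\times F$.

Define $\Phi:F\to E$ and $\Psi:E\to F$ by
$$\Phi(\beta)(z,x)=\log\sum_yK_z(y|x)e^{\beta(z,y)},\qquad \Psi(\alpha)(z,y)=\log\sum_xK_z(x|y)e^{\alpha(z,x)}.$$
Represent a margin by its log ratio to the corresponding margin of $K$. Then $[\alpha,\beta]$ has $c$-margin $\alpha+\Phi(\beta)$ and $d$-margin $\beta+\Psi(\alpha)$. Its conditional for $d$ depends only on $\beta$, and its conditional for $c$ only on $\alpha$.

Both maps fix $0$ and have bounded range, since $K$ is positive. Birkhoff's contraction theorem [4] states that both are Lipschitz in these norms with constant
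$$\tau=\frac{\sqrt\theta-1}{\sqrt\theta+1}<1,$$
where $\theta$ is the largest odds ratio of $K$. Franklin and Lorenz [12] used this contraction to analyze matrix scaling.

**Theorem 4.1** *A closed family is reversible iff its slices have common sets of margins and each is a survey family.*

**Proof** The tables $p^c\tilde p^{\,d|c}$ and $p^d\tilde p^{\,c|d}$ lie in the class of $\tilde p$. Hence a family is reversible iff its slices are reversible and have common sets of margins. It remains to treat a single slice.

**(if):** By (1), the table (2) has $c$-margin $\pi^q_z(R_z(x))\,a_z(x)$. Its conditional for $d$ is
$$\pi^q_z\bigl(C_z(y)\mid R_z(x)\bigr)\,w_z(x,y)\,b_z(y).$$
The margin depends only on $a$ and the row margins of the $q^h$. The conditional depends only on $b$ and the normalized rows of the $q^h$. These two groups of parameters can be chosen independently, which gives forward modularity. Backward modularity is symmetric.

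**(only if):** Let $M$ be closed, reversible, and contained in one class. Choose $K\in M$. Let $M_1\subseteq E$ and $M_2\subseteq F$ be the projections of $M$. Each claim below has a symmetric version with $c$ and $d$ exchanged, which we use freely.

**step 1: $M=M_1\times M_2$.** Forward modularity says that
$$[\alpha,\beta']\in M,\ \beta\in M_2\quad\Longrightarrow\quad[\alpha+\Phi(\beta')-\Phi(\beta),\,\beta]\in M.\tag{3}$$
For $\alpha\in M_1$ and $\beta\in M_2$, put
$$\delta_1=\inf\{\|\alpha'-\alpha\|:[\alpha',\beta]\in M\},\qquad\delta_2=\inf\{\|\beta'-\beta\|:[\alpha,\beta']\in M\}.$$
Both are finite. By (3), $\delta_1\le\tau\delta_2$, and by symmetry $\delta_2\le\tau\delta_1$. So both vanish, and $[\alpha,\beta]\in M$ because $M$ is closed.

Let $G$ and $H$ be the additive groups generated by $\Phi(M_2)$ and $\Psi(M_1)$. Now (3) gives $M_1+G=M_1$, and likewise $M_2+H=M_2$. These groups are also generated by the differences within $\Phi(M_2)$ and $\Psi(M_1)$, so they do not depend on the choice of $K\in M$.

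**step 2: passing to subspaces.** A *frequency* on $E$ is an integer array $\chi(z,x)$ that sums to zero in each context, acting as a linear functional. Let $U\supseteq G$ be the common kernel of the frequencies that vanish on $G$. Since $U$ is defined by integer equations, the restrictions of all frequencies to $U$ form a lattice $\Lambda_U$ in its dual space.

The functions $e^{\langle\chi,u\rangle}$, for $\chi\in\Lambda_U$, span a complex Laurent polynomial ring $\mathcal R_U$. Distinct elements of $\Lambda_U$ give distinct characters of $G$, and distinct characters are linearly independent. Hence *an element of $\mathcal R_U$ that vanishes on $G$ is zero*. Define $V\supseteq H$, $\Lambda_V$, and $\mathcal R_V$ in the same way.

Fix values $x_0,y_0$, and represent elements of $E$ and $F$ by the arrays vanishing at those values. Let $\beta\in M_2$, and let $\chi$ be a frequency vanishing on $G$. The equation $\langle\chi,\Phi(\beta+v)\rangle=0$ holds for $v\in H$. After exponentiating and clearing denominators, it is an equation between elements of $\mathcal R_V$. It therefore holds for all $v\in V$. Consequently
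$$\Phi(M_2+V)\subseteq U,\qquad\Psi(M_1+U)\subseteq V.\tag{4}$$

**step 3: no nonzero element of $\Lambda_U$ vanishes on $\Phi(V)$.** It suffices to show $\Phi(M_2)\subseteq\Phi(V)$. We use the moment-matching argument for log-linear models [3].

Given $\beta\in M_2$, let $p=[0,\beta]$. Choose $v\in V$ to minimize
$$\sum_z\Bigl(\log\sum_yK^d_z(y)e^{v(z,y)}-\sum_yp^d_z(y)\,v(z,y)\Bigr).$$
A minimum exists because $p^d$ is positive, which makes this function coercive. Put $\tilde p=[0,v]$. The first-order condition says that $p^d-\tilde p^{\,d}$ annihilates $V$.

Differentiating (4) at $0$ shows that, for $u\in U$, the conditional expectation of $u$ given $(z,y)$ under $K$ belongs to $V$. Both $p$ and $\tilde p$ have conditional $K^{c|d}$. Hence $p^c-\tilde p^{\,c}$ annihilates $U$.

But $\log(p^c/\tilde p^{\,c})=\Phi(\beta)-\Phi(v)$ lies in $U$, so
$$\langle p^c-\tilde p^{\,c},\ \log p^c-\log\tilde p^{\,c}\rangle=0.$$
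Every term of this sum is nonnegative. Thus $p^c=\tilde p^{\,c}$ and $\Phi(\beta)=\Phi(v)$.

**step 4: finding the populations.** Laurent polynomial rings have unique factorization, and their units are the nonzero scalar multiples of monomials. The Newton polytope of a product is the sum of the Newton polytopes of its factors. This gives:

(N) *If $f\ne0$ divides $g$, and every monomial of $g$ occurs in $f$, then $g$ is a scalar multiple of $f$.*

Consider the Laurent polynomials
$$L_{z,x}(v)=\sum_yK_z(y|x)e^{v(z,y)},\qquad T_z(u,v)=\sum_{x,y}K_z(x,y)e^{u(z,x)+v(z,y)}$$
on $V$ and $U\times V$. Let $f$ be an irreducible factor of some $T_z$. Write
$$f=\sum_{i\in I,\,j\in J}\kappa_{ij}e^{\langle i,u\rangle+\langle j,v\rangle}=\sum_{i\in I}e^{\langle i,u\rangle}\ell_i(v)=\sum_{j\in J}e^{\langle j,v\rangle}\mu_j(u),$$
where $I\subset\Lambda_U$, $J\subset\Lambda_V$, and all *rows* $\ell_i$ and *columns* $\mu_j$ are nonzero. We show that $f$ is a scalar multiple of the generating function of one draw from a positive matrix.

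*Ratios of rows.* Let $\mathbb K$ be the fraction field of $\mathcal R_V$. For $\chi\in\Lambda_U$, the function $e^{\langle\chi,\Phi(v)\rangle}$ is a product of integer powers of the $L_{z,x}$, so it belongs to $\mathbb K$. The substitution $u\mapsto u+\Phi(v)$ is therefore an automorphism of the ring of Laurent polynomials in $u$ over $\mathbb K$. Moreover,
$$T_z(u,v)=L_{z,x_0}(v)\,T_z(u+\Phi(v),0).$$

Irreducible polynomials over $\mathbb C$ remain irreducible over every extension field. By Gauss's lemma and unique factorization, $f$ is thus a $\mathbb K$-multiple of $t(u+\Phi(v))$. Here $t\in\mathcal R_U$ is either a unit or an irreducible factor of $T_z(u,0)$. Writing $t=\sum_{i\in I}t_ie^{\langle i,u\rangle}$, we obtain the first of the identities
$$\frac{\ell_i(v)}{\ell_{i'}(v)}=\frac{t_i}{t_{i'}}\,e^{\langle i-i',\Phi(v)\rangle},\qquad\frac{\mu_j(u)}{\mu_{j'}(u)}=\text{const}\cdot e^{\langle j-j',\Psi(u)\rangle}.\tag{5}$$
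The second follows by symmetry.

By step 3, no two rows are proportional, and no two columns are. If $|I|=1$, all columns are proportional, so $|J|=1$ and $f$ is a unit. Hence $|I|,|J|\ge2$, and $t$ is irreducible.

*Affine independence.* Let $j$ be a vertex of the convex hull of $J$. Choose $v_0\in V$ so that $j$ is the unique maximizer of $\langle\cdot,v_0\rangle$ on $J$. Along some sequence $s\to\infty$, the bounded quantity $\Phi(sv_0)$ converges to some $\varphi\in U$. Meanwhile $e^{-s\langle j,v_0\rangle}\ell_i(sv_0)\to\kappa_{ij}$. Cross-multiplying in (5) and taking the limit gives
$$\mu_j(u)=\text{const}\cdot t(u+\varphi).\tag{6}$$
So $\mu_j$ is irreducible and contains every monomial indexed by $I$. By (N), it divides no other column.

Suppose $\sum_{j'}\lambda_{j'}j'=0$, where the $\lambda_{j'}$ are integers summing to zero. By (5), $\prod_{j'}\mu_{j'}^{\lambda_{j'}}$ is constant. Unique factorization forces $\lambda_j=0$ at every vertex $j$.

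A nonvertex of $J$ would be a rational convex combination of vertices, giving a relation that violates this. Hence every point of $J$ is a vertex, $J$ is affinely independent, and (6) holds for every column. Symmetrically, $I$ is affinely independent and the rows are irreducible and pairwise nonassociate. All $\kappa_{ij}$ are nonzero.

*Positivity.* Take $j\ne j'$, and let a bar conjugate coefficients. The exponential in (5) is real, so $\mu_j\bar\mu_{j'}$ is a scalar multiple of $\bar\mu_j\mu_{j'}$. Thus $\mu_j$ divides $\bar\mu_j$. By (N), some nonzero scalar multiple of $\mu_j$ has real coefficients.

This multiple has no zero on $U$, by (6) and because $t$ divides the positive function $T_z(u,0)$. It therefore has constant sign. Every $i\in I$ is a vertex, so each monomial dominates in some direction, and all coefficients share that sign.

Thus the complex argument of $\kappa_{ij}$ is constant along each column, and by symmetry along each row. We may scale $f$ so that $\kappa$ is a positive probability matrix.

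**step 5: finding the totals.** List the irreducible factors of all the $T_z$, up to units, as $f_h$. Normalize them as above, with data $I_h,J_h,\kappa^h,\ell^h_i,\mu^h_j$. Since $T_z(0,0)=1$,
$$T_z=\text{monomial}\cdot\prod_hf_h^{\,n_h(z)}.\tag{7}$$
This defines a survey design.

We claim that rows from different populations are nonassociate. Suppose a row of $f_g$ is associate to a row of $f_h$. Multiplying $f_g$ by a monomial, we may assume $J_g=J_h$. By (5), the ratios $\mu^g_j/\mu^g_{j'}$ and $\mu^h_j/\mu^h_{j'}$ are then proportional.

Unique factorization makes $\mu^g_j$ associate to $\mu^h_j$, with the same monomial for every $j$. After removing that monomial, $I_g=I_h$ and corresponding columns are proportional. The first identity in (5), together with (N), now makes corresponding rows proportional as well. So $\kappa^g_{ij}/\kappa^h_{ij}$ is constant, and $g=h$. This proves the claim.

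Choose a base point $i_h$ in each $I_h$. The differences $i-i_h$, over all $h$ and all $i\in I_h\setminus\{i_h\}$, are linearly independent. Indeed, by (5), an integer relation among them would give a multiplicative relation among nonassociate irreducibles. The same holds for the $J_h$.

Different lists of totals therefore give different monomials when (7) is expanded. Comparing this expansion with the definition of $T_z$ yields surjections $R_z$ and $C_z$ with two properties:

- Under $K_z$, the pair $(R_z,C_z)$ has distribution $\pi^\kappa_z$.
- Each $u\in U$ satisfies $u(z,x)=\sum_{h,i}R_z(x)^h_i\,\langle i,u\rangle$, modulo functions of $z$. The analogous formula holds on $V$.

By the linear independence just shown, the coordinates $\langle i,u\rangle$ identify $U$ with $\bigoplus_h(\mathbb R^{I_h}/\text{constants})$. Translations by $U$ and $V$ are thus exactly the row and column rescalings of the populations.

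Since $\Phi(V)\subseteq U$, the polynomial $L_{z,x}$ depends on $x$ only through $R_z(x)$. Hence the conditional distribution of $C_z$ given $x$ is $\pi^\kappa_z(\cdot\mid R_z(x))$, and
$$L_{z,x}(v)=e^{\langle\chi_z,v\rangle}\prod_{h,i}\Bigl(\frac{\ell^h_i(v)}{\ell^h_i(0)}\Bigr)^{R_z(x)^h_i}\tag{8}$$
for some $\chi_z\in\Lambda_V$.

**step 6: every rescaling is allowed.** We show that $G$ is dense in $U$. The identity component of its closure $\overline G$ is a subspace $U_0$, and $\overline G/U_0$ is discrete. The bounded set $\Phi(H)\subseteq G$ therefore meets only finitely many cosets of $U_0$.

Let $\eta=(\eta^h_i)$ be a real linear functional on $U$ that vanishes on $U_0$, written in the coordinates of step 5. By (8),
$$\xi(v):=\eta(\Phi(v))=\sum_{h,i}\eta^h_i\log\frac{\ell^h_i(v)}{\ell^h_i(0)}.$$
This function takes finitely many values on $H$.

For $v\in H$, Rolle's theorem then gives the derivative of $s\mapsto\xi(sv)$ infinitely many zeros. Its numerator is a finite sum of real exponentials, which has finitely many real zeros unless it vanishes identically. So $\xi(sv)=0$ for all real $s$. It follows that $\xi$ vanishes on the rational span of $H$, and by continuity on its real span.

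For $v\in H$, the directional derivative
$$\sum_{h,i}\eta^h_i\,\frac{\partial_v\ell^h_i}{\ell^h_i}$$
therefore vanishes on $H$. By step 2, it is zero in $\mathbb K$. If $\eta^h_i\ne0$, clearing denominators shows that $\ell^h_i$ divides $\partial_v\ell^h_i$. By (N), $\langle j,v\rangle$ is then the same for all $j\in J_h$. This holds for every $v\in H$, which is impossible because $|J_h|\ge2$.

Thus $\eta=0$ and $U_0=U$. Since $M_1$ and $M_2$ are closed by step 1, we conclude that $M_1+U=M_1$ and $M_2+V=M_2$.

**step 7: the residual detail.** Let $a^0_z$ be the conditional distribution of $x$ given $R_z$ under $K_z$, and let $b^0_z$ be that of $y$ given $C_z$. Define $w$ by
$$K=\pi^\kappa(R,C)\,a^0\,w\,b^0.$$
The conditional distributions found in step 5 show that $a^0$ and $b^0$ satisfy (1).

Let $\alpha\in M_1$. Put $a=a^0e^\alpha$ and
$$g_z(\rho,y)=\sum_{x:R_z(x)=\rho}a_z(x)\,w_z(x,y).$$
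For $u\in U$, viewed as a function of $(z,\rho)$,
$$e^{\Psi(\alpha+u)(z,y)}=\sum_\rho\pi^\kappa_z(\rho\mid C_z(y))\,g_z(\rho,y)\,e^{u(z,\rho)}.$$
By (4), the left side depends on $y$ only through $C_z(y)$. Comparing coefficients, so does $g_z(\rho,y)$. Averaging against $b^0$ over a fiber of $C_z$ gives
$$g_z(\rho,y)=\sum_{x:R_z(x)=\rho}a_z(x)=:g_z(\rho).$$
Hence $a'=a/g(R)$ satisfies (1).

It remains to show that $\log g(R)\in U$. Apply steps 2–5 with the base table $K'=[\alpha,0]\in M$. The spaces $U,V$ and the polynomials $L_{z,x}$ are unchanged.

By (8) and unique factorization, the new design has the same rows up to units, and the same totals $R_z$. It also groups the rows into populations in the same way. Indeed, by the linear independence in step 5, two rows belong to one population iff their sets of exponents are translates of each other.

Under $K'$, then, $R_z$ consists of independent multinomial vectors with the same sample sizes as before, and with cell probabilities independent of $z$. Its distribution is also proportional to $\pi^\kappa_z(\rho)\,g_z(\rho)$. Therefore $g_z(\rho)$ is a function of $z$ times $\prod_{h,i}(\lambda^h_i)^{\rho^h_i}$, for some positive $\lambda^h_i$. This says that $\log g(R)\in U$.

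Let $\mathcal A$ be the set of arrays $a'$ obtained in this way, and define $\mathcal B$ symmetrically. By step 6,
$$M_1=\log(\mathcal A/a^0)+U,\qquad M_2=\log(\mathcal B/b^0)+V.$$
By step 1, $M$ is exactly the survey family (2). $\square$

**Theorem 5.1** *If the $d$-margins are bounded away from zero, the loss is at least $D(p^d,\tilde p^{\,d})/(1+\sqrt\theta)$.*

**Proof** Let $\varepsilon$ be the supremum in the statement, which we may assume is finite. Take $K=p$, so that $\tilde p=[\alpha,0]$ for some $\alpha$. Put $g=\Psi(\alpha)$, so that $\|g\|=D(p^d,\tilde p^{\,d})$. Let $A\subseteq E$ and $B\subseteq F$ be the sets of margins of $M$. The set $B$ is bounded and contains $0$.

If two joint tables are within distance $\varepsilon$, so are their margins. The entries of their conditionals then differ by factors between $e^{-\varepsilon}$ and $e^{\varepsilon}$.

Fix $\beta\in B$ and set
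$$\delta_1=\operatorname{dist}(\alpha+\Phi(\beta),A),\qquad\delta_2=\operatorname{dist}(\beta+g,B).$$
For every $\beta'\in B$, the table $[\alpha,\beta'-g]$ belongs to $\operatorname{rev}(M)$. Its $c$-margin $\alpha+\Phi(\beta'-g)$ is therefore within $\varepsilon$ of $A$. Minimizing over $\beta'$ gives $\delta_1\le\varepsilon+\tau\delta_2$.

The table $[0,\beta]$ also belongs to $\operatorname{rev}(M)$, so its distance from $M$ is at most $\varepsilon$. Combine its conditional for $d$ with any margin $\alpha'\in A$. By forward modularity and the bound on conditionals, the resulting $d$-margin $\beta+\Psi(\alpha'-\Phi(\beta))$ is within $2\varepsilon$ of $B$. Minimizing over $\alpha'$ gives $\delta_2\le2\varepsilon+\tau\delta_1$.

Together these give
$$\operatorname{dist}(\beta+g,B)\le\frac{2+\tau}{1-\tau^2}\,\varepsilon\le\frac{2\varepsilon}{1-\tau}=(1+\sqrt\theta)\,\varepsilon$$
for every $\beta\in B$. By induction, $\operatorname{dist}(ng,B)\le n(1+\sqrt\theta)\varepsilon$. Divide by $n$ and let $n\to\infty$. Since $B$ is bounded, $\|g\|\le(1+\sqrt\theta)\varepsilon$. $\square$

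**Theorem 5.2** *For closed constraints with nonempty interior, reversal is lossless iff the link is covered, $c$ is unconstrained, and $d$ is constrained only through odds ratios.*

**Proof**

**(if):** The family is a union of entire classes, so it is reversible.

**(only if):** Because the constraint at $d$ has interior, it contains a table with two properties:

- In each context, its rows are distinct and no two columns are proportional.
- Different assignments to $d$'s other predecessors never give matrices equal up to a column permutation.

Consider the slice in which this table occurs. By Theorem 4.1, it is a survey family whose $c$-margins comprise the entire constraint at $c$.

Fix $z$. The margins $p^c_z$ form a set with interior. Hence so do the arrays $a_z$, and so do the distributions of $R_z$, in their respective spaces.

The first fact and (1) force $w_z\equiv1$. Rows in one fiber of $R_z$ are then equal, and columns in one fiber of $C_z$ are proportional. So both maps are injective.

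The second fact forces $\sum_hn_h(z)\le1$. For a larger sample, the number of multinomial parameters is smaller than the dimension of the simplex on lists of totals. Thus exactly one individual is sampled, from some population $h(z)$, and $p_z$ is $q^{h(z)}$ with its rows and columns relabeled.

*Case 1: $d$ has another predecessor that $c$ lacks.* Take $z,z'$ differing only in that variable. Their $c$-margins always agree, so $h(z)=h(z')$, with the same labeling of rows. Their conditional tables then agree up to a column permutation, contrary to our choice.

*Case 2: $c$ has a predecessor that $d$ lacks.* Take $z,z'$ differing only in that variable. Since the constraint at $c$ has interior, $h(z)\ne h(z')$. We can then rescale the columns in $z$ alone. But the conditional tables for $d$ in the two contexts must always agree.

Both cases are impossible, so the link is covered. The interior condition at $c$ now makes all the $h(z)$ distinct. Both margins are therefore unconstrained. By modularity the whole family is invariant under row and column rescaling, so it is a union of classes. $\square$

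**Theorem 6.1** *If a closed reversible family contains a generic square table, each context has either fixed margins or arbitrary rescalings.*

**Proof** The slice containing the generic table is a survey family. Let $Z_0$ be the set of contexts with a nonempty sample.

For $z\in Z_0$, the map $C_z$ is not constant. Values in one fiber of $R_z$ give equal conditional probability to each fiber of $C_z$. By genericity condition 2, $R_z$ is injective, and likewise $C_z$. Condition 3 makes the sample size one. Condition 4 makes the populations of different contexts distinct. The margins in the contexts of $Z_0$ can therefore be chosen freely and independently.

For $z\notin Z_0$, we have $p_z=a_zw_zb_z$, with margins $a_z$ and $b_z$. The matrix $w_z$ is nonsingular by condition 1, so (1) determines both margins.

Every slice has these same sets of margins, and modularity gives the stated invariance. $\square$

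**Theorem 6.2** *For variables with equally many values, a closed family not contained in $N$ is order independent iff it fixes all proper margins or constrains only the highest interaction.*

**Proof** Let $N$ contain the distributions for which the joint table of some two variables, given some set of others, is not generic. Each such table is a coordinate projection in a chain-rule parametrization, so $N$ has measure zero.

**(if):** Fix an ordering. In the first case, the first $n-1$ tables are the same for all members. In the second, they can be replaced arbitrarily in any member. Either way, the family is represented exactly in that ordering.

**(only if):** For any variables $c,d$ and any set $S$ of others, consider orderings that begin with $S,c,d$ and with $S,d,c$. They show that the joint tables for $c,d$ given $S$ form a closed reversible family. It contains a generic table, so Theorem 6.1 applies.

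Call an assignment $z$ to at most $n-2$ variables *free* if the distribution of some remaining variable given $z$ varies over the family. By Theorem 6.1, the distribution of every remaining variable given $z$ can then be changed arbitrarily. Its distributions given the other assignments to the same variables can be left unchanged.

Let $z'$ extend $z$ by a value of $c$, and suppose $z'$ still assigns at most $n-2$ variables. Let $d$ be an unassigned variable. If $z$ is free, rescaling columns changes the distribution of $d$ given $z'$, so $z'$ is free.

Conversely, suppose $z'$ is free. Change the distribution of $d$ in that context alone, keeping the table for $c$ fixed by modularity. This changes the distribution of $d$ given $z$, so $z$ is free.

Every assignment therefore has the same status as the empty one. If none is free, the chain rule fixes every margin on $n-1$ variables. If all are free, the first $n-1$ tables in every ordering are unconstrained. The margin on any $n-1$ variables can then be replaced arbitrarily, which is the stated invariance. $\square$
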